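\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\SPS}{\Sigma\Pi\Sigma}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Split}
\DeclareMathOperator{\fan}{top}

\title{Hardness of proper reconstruction for depth three circuits\\ with top fan-in two over large finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of writing a degree $d$ polynomial over a finite field $\F$ as a sum of two products of linear forms with coefficients in $\F$. Sinha (ITCS 2022) solved it in randomized time $(nd\log|\F|)^{O(1)}$ for $n$-variate polynomials of rank $\Omega(\log^3 d)$, and conjectured an extension to every constant top fan-in. We prove two limits on such algorithms. Both hold in every fixed positive characteristic, with the field given as part of the input.
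\begin{itemize}
\item $[$Top fan-in two$]$: It is $\NP$-complete to decide whether a given sum of three products of linear forms in four variables equals a sum of two such products over $\F$. Unless $\NP=\RP$, proper reconstruction in time $(d\log|\F|)^{O(1)}$ is impossible at rank four, even when the circuit is unique.
\item $[$Larger top fan-in$]$: For each constant $k\geq 3$, it is $\NP$-hard to tell whether the least top fan-in of a homogeneous depth three circuit over $\F$ for a given polynomial is $k$ or $\lfloor 3k/2\rfloor$. This holds even when all such circuits have rank at least $d/2$.
\end{itemize}
To our knowledge, these are the first $\NP$-hardness results for reconstructing depth three circuits of constant top fan-in over finite fields. The main step encodes the exact covers of a set system as the common completely split fibers of two rational functions of polynomial degree.
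\end{abstract}

\section{Introduction}

In the reconstruction problem for a class of arithmetic circuits, an algorithm may evaluate an unknown polynomial from the class at points of its choice, and must output a circuit for it. The algorithm is \emph{proper} if its output belongs to the same class. We consider depth three circuits of top fan-in $k$, that is, sums of $k$ products of linear forms.

When $k$ is part of the input, minimizing the top fan-in is $\NP$-hard for set-multilinear circuits and for sums of powers. These are the problems of computing tensor rank \cite{Has90} and Waring rank \cite{Shi16}. In both reductions $k$ and the number of variables grow. For constant $k$, these two subclasses and the multilinear subclass have polynomial time proper algorithms, under assumptions on the size or characteristic of the field \cite{BSV21,PSV24}.

General circuits of constant top fan-in have proved more difficult. Shpilka \cite{Shp07} treated $k=2$ over a finite field $\F$, and Karnin and Shpilka \cite{KS09} treated every constant $k$. Their running times are at least polynomial in $|\F|$, and Gupta, Kayal and Lokam \cite{GKL12} asked for a polynomial dependence on $\log|\F|$. Sinha \cite{Sin22} achieved this for $k=2$ and rank at least five, following earlier work in characteristic zero \cite{Sin16}. Here the rank is the dimension spanned by the linear forms of the circuit once common factors are removed. At rank $\Omega(\log^3 d)$, the algorithm of \cite{Sin22} is proper and takes polynomial time. At lower rank it takes quasi-polynomial time, and its output may have many more than two product gates. More recently, Saraf and Shringi \cite{SS25} gave a quasi-polynomial time algorithm for $k=3$ over $\mathbb{R}$ and $\mathbb{C}$. Saraf, Shringi and Varadarajan \cite{SSV25} extended it to every constant $k$ and to finite fields of large characteristic. These two algorithms output generalized depth three circuits.

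None of these algorithms for general circuits is proper on all inputs. The obstacle known over finite fields concerns derandomization: an efficient deterministic proper algorithm would compute square roots \cite{Vol16}. Sinha \cite{Sin22} suggested that properness may be out of reach at low rank, because the circuit need not be unique there. The same paper conjectured that proper and efficient algorithms exist for every constant $k$, at least at high rank. This leaves two questions.

\medskip
\noindent{\bf (Q1)} Can circuits of top fan-in two be properly reconstructed in randomized time $(nd\log|\F|)^{O(1)}$ with no assumption on the rank? What if the circuit is promised to be unique?

\smallskip
\noindent{\bf (Q2)} Does high rank suffice for such an algorithm when the top fan-in is a constant $k\geq 3$?

\medskip
\noindent We show that both answers are negative unless $\NP=\RP$.

\subsection{Our Results}

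\paragraph{Notation and Preliminaries:} A $\SPS(k,n,d,\F)$ circuit is a sum of $k$ products, each of $d$ linear forms in $n$ variables over $\F$. We write $\fan(f)$ for the least $k$ such that the degree $d$ form $f$ has such a circuit. The field is part of the input and is described by an irreducible polynomial over $\F_p$. Section \ref{sec:prelim} has the full definitions.

\begin{theorem}[Top fan-in two]\label{thm:two}
Fix a prime $p$.
\begin{enumerate}
\item Given a finite field $\F$ of characteristic $p$ and a $\SPS(3,4,d,\F)$ circuit, it is $\NP$-complete to decide whether the polynomial it computes has a $\SPS(2,4,d,\F)$ circuit.
\item Unless $\NP=\RP$, no randomized algorithm properly reconstructs $\SPS(2,4,d,\F)$ circuits in time $(d\log|\F|)^{O(1)}$ over all finite fields $\F$ of characteristic $p$. This holds even if the algorithm only has to succeed when $|\F|\leq 2^d$ and the input polynomial has a unique $\SPS(2,4,d,\F)$ circuit, which has rank four.
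\end{enumerate}
\end{theorem}

\begin{theorem}[Larger top fan-in at high rank]\label{thm:k}
Fix a prime $p$ and an integer $k\geq 3$. Consider degree $d$ forms $g$, over finite fields $\F$ of characteristic $p$, all of whose homogeneous depth three circuits have rank at least $d/2$.
\begin{enumerate}
\item Given $\F$ and a $\SPS(\lfloor 3k/2\rfloor,n,d,\F)$ circuit for such a form $g$, it is $\NP$-hard to distinguish $\fan(g)=k$ from $\fan(g)=\lfloor 3k/2\rfloor$.
\item Unless $\NP=\RP$, no randomized $(nd\log|\F|)^{O(1)}$ time algorithm, given black-box access to such a form $g$ with $\fan(g)=k$, outputs a $\SPS(k',n,d,\F)$ circuit for $g$ with $k'<\lfloor 3k/2\rfloor$.
\end{enumerate}
\end{theorem}

We make some remarks on the scope of these theorems.
\begin{itemize}
\item Theorem \ref{thm:two} answers {\bf (Q1)}: the rank hypothesis in the proper algorithm of \cite{Sin22} cannot be dropped. The difficulty comes neither from non-uniqueness nor from black-box access, since the reduction supplies a circuit with only one extra gate.

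\item Theorem \ref{thm:k} answers {\bf (Q2)}. If $\NP\neq\RP$, it refutes the conjecture of \cite{Sin22} when ``high rank'' refers to the rank of the circuit. It does not address the stronger promise that every pair of gates has high rank.

\item The same proofs exclude time quasi-polynomial in $nd\log|\F|$, unless $\NP$ has randomized quasi-polynomial time algorithms. They also show that counting the $\SPS(2,4,d,\F)$ circuits of a polynomial is $\#\mathbf{P}$-hard.

\item Our fields are large extensions of $\F_p$. We claim nothing about a fixed finite field or about prime fields. On the instances of Theorem \ref{thm:two}, time $|\F|\cdot(d\log|\F|)^{O(1)}$ suffices.

\item As in \cite{Sin22}, queries may be made in an extension field, but the output must have coefficients in $\F$. Our proof needs the latter requirement. The instances of Theorem \ref{thm:two} always have two-gate circuits over the degree $p$ extension of $\F$ (Section \ref{sec:together}).

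\item At rank five and above, the non-linear part of a polynomial with a two-gate circuit vanishes on at most $3d^7$ subspaces of co-dimension two \cite[Proposition 1]{Sin22}. Our polynomials vanish on a whole curve of such subspaces, so the construction lies just below that threshold. We do not settle proper reconstruction for top fan-in two at ranks two and three, or between five and $O(\log^3 d)$.
\end{itemize}

Both theorems follow from two propositions about pencils of binary forms. A \emph{pencil} $A$ is a pair $A_0,A_\infty$ of coprime non-zero binary forms of the same positive degree. Its members are $A_\infty$ and $A_t=A_0-tA_\infty$ for $t\in\F$. We put
\[
\Sp(A)=\{t\in\F\cup\{\infty\}: A_t \text{ is a product of linear forms over }\F\}.
\]
These are the values $t$ whose entire fiber under the rational function $A_0/A_\infty$ is defined over $\F$.

\begin{proposition}\label{prop:rigid}
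Let $\F$ be any field. Let $A$ be a pencil of degree $a$ in $x_1,x_2$ and $B$ a pencil of degree $b\neq a$ in $x_3,x_4$. Put
\[
f_{A,B}=A_0B_\infty-A_\infty B_0 .
\]
Then $f_{A,B}$ has no linear factor. The unordered pairs $\{M_1,M_2\}$ of products of affine forms over $\F$ with $M_1+M_2=f_{A,B}$ are in bijection with the two-element subsets of $\Sp(A)\cap\Sp(B)$. Every such pair is a $\SPS(2,4,a+b,\F)$ circuit of rank four.
\end{proposition}

\begin{proposition}\label{prop:encode}
Fix a prime $p$. There is a deterministic polynomial time algorithm that takes an exact cover instance with $s$ triples (Definition \ref{def:x3c}) and outputs
\begin{itemize}
\item a finite field $\F$ of characteristic $p$,
\item pencils $A$ in $x_1,x_2$ and $B$ in $x_3,x_4$ over $\F$, of degrees $a\neq b$, and
\item a $\SPS(3,4,d,\F)$ circuit for $f_{A,B}$, where $d=a+b$.
\end{itemize}
They satisfy $d\geq s$ and $|\F|\leq 2^d$. If the instance has $\kappa$ exact covers, then $\Sp(A)\cap\Sp(B)$ consists of $\infty$ and exactly $\kappa$ elements of $\F$.
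\end{proposition}

\subsection{Ideas behind the proofs}

\subsubsection{Theorems \ref{thm:two} and \ref{thm:k}: Key ideas}
The polynomial $f_{A,B}$ is a $2\times2$ determinant, so it is a multiple of $A_tB_{t'}-A_{t'}B_t$ for all $t\neq t'$. Proposition \ref{prop:rigid} says that every two-gate circuit has this form. The value $\infty$ will always be available, so finding a circuit amounts to finding one $t\in\F$ at which both pencils split. A single element of $\F$ has enough bits to hold an $\NP$ witness. For Theorem \ref{thm:k}, we multiply copies of $f_{A,B}$ by monomials in disjoint sets of variables and add them. The rank bound for depth three identities prevents a small circuit from sharing gates between copies.

\subsubsection{Proposition \ref{prop:encode}: Key ideas}
The pencils have only polynomial degree, yet they must isolate a few points of an exponentially large field. We work in a tower $\F_q\subset\LL\subset\F$ with $q$ polynomially bounded, and proceed in three steps.
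\begin{itemize}
\item We reduce exact cover to a factoring problem: given an $\F_q$-subspace $V\subset\LL$ and $\gamma\in\LL$, find $y,z\in V$ with $yz=\gamma$.

\item The pencil $B$ forces $t\in\LL$. The equation $\xi^q-\xi=c$ splits over $\F$ exactly when the trace of $c$ to $\F_q$ is zero. Composing two such equations gives a pencil whose member at $t=y^q-y$ splits only if $\Tr(\beta/(y+u))=0$ for all $u\in\F_q$. The elements $1/(y+u)$ span the field generated by $y$, so a suitable $\beta$ confines $y$ to $\LL$.

\item The pencil $A$ tests a factorization. Its member at $t=y^m+(\gamma/y)^m$ splits only if $\Tr(\alpha\omega y)=\Tr(\alpha\omega\gamma/y)=0$ for all $m$-th roots of unity $\omega$. We arrange that these roots of unity contain a basis of $\F$ over $\LL$. On $\LL$, the single element $\alpha$ then encodes an arbitrary system of linear equations, and we take the equations defining $V$.
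\end{itemize}

\paragraph{Comparison with earlier reductions:} Kipnis and Shamir \cite{KS99} packed many unknowns into one element of an extension field. This gives hardness results for sparse univariate polynomials of exponential degree; see also \cite{BCR13}. Our polynomials are instead small enough to be written out in full. In the first step above, we use the counting argument of Berlekamp, McEliece and van Tilborg \cite{BMT78} to express exact cover as a subset sum. We read that sum from the second coefficient of a polynomial, as in the hardness proof for Reed--Solomon decoding of Guruswami and Vardy \cite{GV05}. The maps $y^q-y$ and $y^m+(\gamma/y)^m$ are classical, from Artin--Schreier theory and the theory of Dickson polynomials \cite{LN97}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and definitions}
We write $[n]=\{1,\ldots,n\}$, and $\overline{\F}$ for the algebraic closure of $\F$. A \emph{form} is a homogeneous polynomial. Products of linear or affine forms may include a scalar factor. A non-zero binary form over $\F$ \emph{splits} if it is a product of linear forms over $\F$. Equivalently, all its zeros in $\mathbb{P}^1(\overline{\F})$ lie in $\mathbb{P}^1(\F)$.

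\begin{definition}[Circuits and rank]
A $\SPS(k,n,d,\F)$ circuit is an expression $M_1+\cdots+M_k$ in which each \emph{gate} $M_i$ is a non-zero product of $d$ linear forms in $n$ variables over $\F$. Two circuits are the same if their gates are the same polynomials up to order. Let $G=\gcd(M_1,\ldots,M_k)$. The circuit is \emph{simple} if $G=1$, and \emph{minimal} if no non-empty proper subset of its gates sums to zero. Its \emph{rank} is the dimension of the span of the linear factors of $M_1/G,\ldots,M_k/G$.
\end{definition}

\begin{definition}[Proper reconstruction]
A proper reconstruction algorithm for $\SPS(k,n,d,\F)$ circuits receives $n$, $d$, a description of $\F$, and black-box access to a polynomial computed by such a circuit. With probability at least $2/3$ it outputs a $\SPS(k,n,d,\F)$ circuit for that polynomial. The same success probability is meant in Theorem \ref{thm:k}.
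\end{definition}

\begin{definition}[Exact cover]\label{def:x3c}
An instance consists of distinct three-element sets $S_1,\ldots,S_s\subseteq[3w]$, where $1\leq w\leq s$.\footnote{A system with $s<w$ has no exact cover and can be replaced by a fixed instance with none.} An \emph{exact cover} is a set $I\subseteq[s]$ such that the sets $S_i$, $i\in I$, partition $[3w]$.
\end{definition}

\subsection{Known results}

\begin{lemma}[\cite{GJ79,HMRS98}]\label{lem:x3c}
There is a polynomial time reduction from Boolean formulas to exact cover instances under which the number of exact covers equals the number of satisfying assignments.
\end{lemma}

\begin{lemma}[\cite{VV86}]\label{lem:vv}
There is a randomized polynomial time map on Boolean formulas that always preserves unsatisfiability, and that sends a satisfiable formula to one with exactly one satisfying assignment with at least inverse polynomial probability.
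\end{lemma}

\begin{lemma}[{\cite[Theorems 2.24 and 2.25]{LN97}}]\label{lem:trace}
Let $\F$ be a finite extension of $\F_q$, with trace map $\Tr:\F\to\F_q$.
\begin{enumerate}
\item Every $\F_q$-linear map $\F\to\F_q$ has the form $y\mapsto\Tr(\alpha y)$ for a unique $\alpha\in\F$.
\item For $c\in\overline{\F}$, the roots of $X^q-X-c$ all lie in $\F$ if and only if $c\in\F$ and $\Tr(c)=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Sho90,Ber70}]\label{lem:fields}
For a fixed prime $p$, a description of $\F_{p^N}$ can be constructed in deterministic time $N^{O(1)}$. Univariate polynomials of degree $D$ over this field can be factored in deterministic time $(ND)^{O(1)}$.
\end{lemma}

\begin{lemma}[Rank bound, \cite{SS13}]\label{lem:rank}
Over any field, a simple and minimal $\SPS(k,n,d,\F)$ circuit with $d\geq2$ that computes zero has rank $O(k^2\log d)$. The implied constant is absolute.
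\end{lemma}

\begin{lemma}[Identity testing, \cite{SS12}]\label{lem:pit}
Whether a $\SPS(k,n,d,\F)$ circuit over a finite field computes zero can be decided in deterministic time $(nd^k\log|\F|)^{O(1)}$.
\end{lemma}

\section{Top Fan-in Two: Proof of Theorem \ref{thm:two}}

Apply Proposition \ref{prop:encode} to an instance with $\kappa$ exact covers, and let $f=f_{A,B}$. By Proposition \ref{prop:rigid}, the number of $\SPS(2,4,d,\F)$ circuits for $f$ is
\begin{equation}\label{eq:count}
\binom{\kappa+1}{2},
\end{equation}
and all of them have rank four.

\paragraph{Proof of Part 1:} The number \eqref{eq:count} is positive exactly when $\kappa\geq1$, so Lemma \ref{lem:x3c} gives $\NP$-hardness. A form of degree $d$ in four variables has $O(d^3)$ monomials. A proposed circuit can therefore be checked by expanding it, and the problem is in $\NP$.

\paragraph{Proof of Part 2:} Suppose that the algorithm exists. Given a Boolean formula, apply Lemma \ref{lem:vv}, Lemma \ref{lem:x3c} and Proposition \ref{prop:encode} in turn. Run the algorithm on $f$ up to its time bound, answering its queries with the three-gate circuit. Accept if its output is a $\SPS(2,4,d,\F)$ circuit that expands to $f$.

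If the formula is unsatisfiable, then $\kappa=0$ and we never accept. If it is satisfiable, then $\kappa=1$ with inverse polynomial probability. In that case $f$ has a unique two-gate circuit by \eqref{eq:count}, this circuit has rank four, and $|\F|\leq2^d$. So we accept with probability at least $2/3$. Repeating polynomially many times puts satisfiability in $\RP$. \qed

\medskip
Since \eqref{eq:count} determines $\kappa$, Lemma \ref{lem:x3c} also gives the $\#\mathbf{P}$-hardness mentioned in the introduction.

\section{Larger Top Fan-in: Proof of Theorem \ref{thm:k}}

Let $f=G_1+G_2+G_3$ be the circuit produced by Proposition \ref{prop:encode}, and write $\delta$ for its degree. We may assume that $\delta$ exceeds any given constant depending on $k$. Indeed $\delta\geq s$, and adding a triple on three new points does not change the number $\kappa$ of exact covers.

Write $k=2j+\epsilon$ with $\epsilon\in\{0,1\}$. For $i\in[j]$ let $\Pi_i$ be a product of $\delta$ new variables, and let $\Pi_0$ be a product of $2\delta$ new variables. All these variables are distinct. Put
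\[
g=\Pi_1f+\cdots+\Pi_jf+\epsilon\,\Pi_0 .
\]
This form has degree $d=2\delta$, and it comes with a circuit of top fan-in $3j+\epsilon=\lfloor 3k/2\rfloor$. We call its $j+\epsilon$ non-zero summands \emph{blocks}. There are at least two blocks because $k\geq3$.

\begin{lemma}\label{lem:highrank}
Every homogeneous depth three circuit for $g$ has rank at least $\delta$.
\end{lemma}
\begin{proof}
We first show that $g$ has no linear factor $\ell$. If $\ell$ involved only $x_1,\ldots,x_4$, it would divide the coefficient $f$ of $\Pi_1$, contrary to Proposition \ref{prop:rigid}. Suppose that $\ell$ involves a new variable $y$. Write $g=yg_1+g_0$, where $yg_1$ is the block containing $y$ and $g_0\neq0$ is the sum of the other blocks. Since $g$ has degree one in $y$, it is a scalar multiple of $\ell g_1$. Any other new variable of the same block divides $g_1$, hence $g$, hence $g_0$. This is impossible, as it does not occur in $g_0$.

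So every circuit for $g$ is simple. If one has rank $\rho$, then $g$ is a polynomial in $\rho$ linear forms. If $\rho<\delta$, these forms all vanish on some non-zero vector supported on the variables of $\Pi_1$. Translation by this vector fixes $g$, and therefore fixes $\Pi_1$. This contradicts unique factorization.
\end{proof}

\begin{lemma}\label{lem:add}
If $\kappa\geq1$ then $\fan(g)=2j+\epsilon$. If $\kappa=0$ then $\fan(g)=3j+\epsilon$.
\end{lemma}
\begin{proof}
By Propositions \ref{prop:rigid} and \ref{prop:encode}, the least number of products of affine forms summing to $f$ is two if $\kappa\geq1$, and three if $\kappa=0$. In both cases it is attained by a homogeneous circuit. This gives the upper bounds.

For the lower bounds, let $g=T_1+\cdots+T_{k'}$ be a homogeneous circuit with $k'\leq3j+\epsilon$. Then
\[
\sum_{l=1}^{k'}T_l-\sum_{i=1}^{j}\sum_{c=1}^{3}\Pi_iG_c-\epsilon\,\Pi_0=0
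\]
is an identity with at most $3k$ gates. Partition its gates into minimal non-empty parts that sum to zero.

Suppose that a part contains gates coming from two different blocks. The gcd of the part divides both of them, so it involves no new variable. After dividing by the gcd, we obtain a simple and minimal identity in which at least $\delta$ distinct variables occur as factors. Lemma \ref{lem:rank} gives $\delta=O(k^2\log\delta)$, which is false for large $\delta$.

Hence each part meets at most one block. Adding up the parts that meet a given block expresses that block as the sum of a subset of the $T_l$. Different blocks receive disjoint subsets. The subset for $\Pi_0$, if present, is non-empty. In the subset for $\Pi_if$, set every new variable to $1$. This writes $f$ as a sum of products of affine forms. So this subset has at least two elements, and at least three if $\kappa=0$. Summing over the blocks proves the lemma.
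\end{proof}

Part 1 of the theorem follows from Lemmas \ref{lem:x3c}, \ref{lem:highrank} and \ref{lem:add}. For Part 2, run the supposed algorithm on $g$ up to its time bound. Accept if it outputs a homogeneous circuit over $\F$ that has fewer than $\lfloor3k/2\rfloor$ gates and computes $g$. The last condition can be tested by Lemma \ref{lem:pit}. We never accept if $\kappa=0$, and we accept with probability at least $2/3$ otherwise. So exact cover is in $\RP$. \qed

\section{Proof of Proposition \ref{prop:rigid}}

Write $f=f_{A,B}$. The \emph{coefficient matrix} of a polynomial in $x_1,\ldots,x_4$ has rows indexed by the monomials in $x_1,x_2$ and columns indexed by the monomials in $x_3,x_4$. The forms $A_0,A_\infty$ are linearly independent, and so are $B_0,B_\infty$. Thus the coefficient matrix of $f$ has rank two, and its column space is spanned by $A_0$ and $A_\infty$.

Call a linear form \emph{mixed} if it equals $u-v$ for non-zero linear forms $u\in\F[x_1,x_2]$ and $v\in\F[x_3,x_4]$.

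\begin{lemma}\label{lem:mixed}
The restriction of $f$ to the hyperplane defined by a mixed form is neither zero nor a product of affine forms.
\end{lemma}
\begin{proof}
After invertible linear changes within each pair of variables, the hyperplane is $x_2=x_4$. Restrict further to $x_2=x_4=1$, obtaining
\[
\varphi(x_1,x_3)=A_0(x_1,1)B_\infty(x_3,1)-A_\infty(x_1,1)B_0(x_3,1).
\]
The coefficient matrix of $\varphi$ still has rank two, so $\varphi$ is not constant. If the lemma fails, then $\varphi$ has a factor of degree one. Up to a scalar, there are three possibilities.

If the factor is $x_1-c$, then $A_0(c,1)B_\infty=A_\infty(c,1)B_0$. This forces $A_0(c,1)=A_\infty(c,1)=0$, contradicting coprimality. The factor $x_3-c$ is excluded in the same way. If the factor is $x_3-c'x_1-c$ with $c'\neq0$, then
\[
\frac{A_0(x_1,1)}{A_\infty(x_1,1)}=\frac{B_0(c'x_1+c,1)}{B_\infty(c'x_1+c,1)}.
\]
Both fractions are in lowest terms. On the left, the larger of the two degrees is $a$, because $x_2$ does not divide both $A_0$ and $A_\infty$. On the right it is $b$. This contradicts $a\neq b$.
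\end{proof}

By Lemma \ref{lem:mixed}, no mixed form divides $f$. A linear factor in $x_1,x_2$ would divide both $A_0$ and $A_\infty$, and one in $x_3,x_4$ would divide both $B_0$ and $B_\infty$. So $f$ has no linear factor. As $f$ is homogeneous, it is not a product of affine forms.

\paragraph{From pairs of values to circuits:} Let $t\neq t'$ be elements of $\F\cup\{\infty\}$. The pairs $(A_t,A_{t'})$ and $(B_t,B_{t'})$ are obtained from $(A_0,A_\infty)$ and $(B_0,B_\infty)$ by the same invertible matrix. Hence
\begin{equation}\label{eq:det}
f=c\,A_tB_{t'}-c\,A_{t'}B_t\qquad\text{for some }c\in\F^*.
\end{equation}
If $t,t'\in\Sp(A)\cap\Sp(B)$, this is a $\SPS(2,4,a+b,\F)$ circuit. Distinct members of a pencil are coprime. So the two gates are coprime, and their factors span all four variables. The factors in $x_1,x_2$ of the two gates determine $\{t,t'\}$, so different subsets give different circuits.

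\paragraph{From circuits to pairs of values:} Let $f=M_1+M_2$, where $M_1,M_2$ are products of affine forms over $\F$. Neither is zero, since $f$ is not such a product. Let $\ell+c_0$ be a factor of one of them, with $\ell$ a non-zero linear form and $c_0\in\F$. On the hyperplane $\ell+c_0=0$, the polynomial $f$ agrees with the other summand. So its restriction is zero or a product of affine forms.

If $c_0\neq0$, this restriction is a dehomogenization of $f$. Homogenizing it would show that $f$ is zero or a product of linear forms, which is false. Thus $c_0=0$, and by Lemma \ref{lem:mixed} the form $\ell$ is not mixed. It follows that $M_i=A^{(i)}B^{(i)}$ for split forms $A^{(i)}\in\F[x_1,x_2]$ and $B^{(i)}\in\F[x_3,x_4]$.

The column space of the coefficient matrix of $f$ is two-dimensional and is contained in the span of $A^{(1)},A^{(2)}$. So these two forms are a basis of it. After moving scalars into the $B^{(i)}$, we have $A^{(1)}=A_t$ and $A^{(2)}=A_{t'}$ for some $t\neq t'$. Comparing with \eqref{eq:det} and using the independence of $A_t,A_{t'}$, we get $B^{(1)}=cB_{t'}$ and $B^{(2)}=-cB_t$. Therefore $t,t'\in\Sp(A)\cap\Sp(B)$, and $\{M_1,M_2\}$ is the circuit \eqref{eq:det}. \qed

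\section{Proof of Proposition \ref{prop:encode}}

Fix an instance $S_1,\ldots,S_s\subseteq[3w]$. We choose the fields in Section \ref{sec:fields} and build the factoring problem in Section \ref{sec:factor}. The two pencils are constructed in Sections \ref{sec:B} and \ref{sec:A}, and Section \ref{sec:together} completes the proof.

\subsection{Choosing the fields}\label{sec:fields}

Let $e$ be the least power of $p$ with $e\geq6s+3$, and put
\[
r=pe^2,\qquad q=(pr)^3,\qquad h=(pr)^2+pr+1,\qquad m=(q-1)h .
\]
Both $r$ and $q$ are powers of $p$, and $q-1=(pr-1)h$. Hence
\begin{equation}\label{eq:params}
h\text{ is odd},\qquad h\mid q-1,\qquad\gcd(h,r)=1,\qquad r\leq h,\qquad rh<q .
\end{equation}
We use the tower
\[
\F_q\ \subset\ \E=\F_{q^e}\ \subset\ \K=\F_{q^{e^2}}\ \subset\ \LL=\F_{q^r}\ \subset\ \F=\F_{q^{rh}},
\]
whose successive degrees are $e$, $e$, $p$ and $h$. From now on $\Tr$ is the trace from $\F$ to $\F_q$, and $\mu_m$ is the group of $m$-th roots of unity.

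\begin{lemma}\label{lem:roots}
The field $\F$ contains an element $\zeta$ of multiplicative order $m$, and the following hold.
\begin{enumerate}
\item The elements $1,\zeta,\ldots,\zeta^{h-1}$ form a basis of $\F$ over $\LL$.
\item $\mu_m=\{c\zeta^i: c\in\F_q^*,\ 0\leq i<h\}$, and $\mu_m\cap\LL=\F_q^*$.
\item If $\M$ is a field with $\F_q\subseteq\M\subseteq\F$ and $\M\not\subseteq\LL$, then $\zeta^i\in\M$ for some $0<i<h$.
\item If $y\in\F^*$ and $y^m\in\LL$, then $\omega y\in\LL$ for some $\omega\in\mu_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=|\LL|$. The cyclic group $\F^*/\LL^*$ has order
\[
R=\frac{Q^h-1}{Q-1}=h+\binom h2(Q-1)+\sum_{i=3}^{h}\binom hi(Q-1)^{i-1}.
\]
Since $h$ is odd, it divides $\binom h2$. Also $q-1$ divides $Q-1$, and $m$ divides $(q-1)^2$. So $R\equiv h\pmod m$. In particular $h\mid R$, and $m$ divides $(Q-1)R=|\F^*|$. This gives $\zeta$.

The element $\eta=\zeta^{q-1}$ has order $h$, so it lies in $\F_q$. From $\zeta^q=\eta\zeta$ we obtain
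\begin{equation}\label{eq:frob}
(\zeta^i)^{q^j}=\eta^{ij}\zeta^i\qquad\text{for all }i,j\geq0 .
\end{equation}
We now prove the four parts.
\begin{enumerate}
\item By \eqref{eq:frob}, $\zeta^i$ is an eigenvector of the $\LL$-linear map $y\mapsto y^Q$, with eigenvalue $\eta^{ir}$. These eigenvalues are distinct for $0\leq i<h$, since $\gcd(h,r)=1$. So the $h$ eigenvectors form a basis.
\item The element $\zeta^h$ has order $q-1$, so it generates $\F_q^*$. This gives the first assertion, and Part 1 then gives the second.
\item We have $\M=\F_{q^j}$ with $j\mid rh$ and $j\nmid r$. So $\gcd(j,h)>1$. Take $i=h/\gcd(j,h)$. Then $h\mid ij$, and $\zeta^i\in\M$ by \eqref{eq:frob}.
\item The group $\F^*/\LL^*$ has exactly $\gcd(m,R)=h$ elements of order dividing $m$. By Part 1, the classes of $1,\zeta,\ldots,\zeta^{h-1}$ are $h$ distinct such elements. The class of $y$ must be one of them. \qedhere
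\end{enumerate}
\end{proof}

\subsection{Exact covers as factorizations inside a subspace}\label{sec:factor}

Since $3w\leq e$, we can choose $\nu_1,\ldots,\nu_{3w}\in\E$ that are linearly independent over $\F_q$. For $i\in[s]$ and $I\subseteq[s]$, put
\[
\sigma_i=\sum_{j\in S_i}\nu_j,\qquad\tau=\sum_{j=1}^{3w}\nu_j,\qquad\Gamma_I(X)=\prod_{i\in I}(X+\sigma_i).
\]
The $\sigma_i$ are distinct. Moreover,
\begin{equation}\label{eq:cover}
I\text{ is an exact cover}\iff |I|=w\ \text{ and }\ \sum_{i\in I}\sigma_i=\tau .
\end{equation}
The forward direction is clear. Conversely, the equation on the right says that the number of chosen triples through each point is $1$ modulo $p$. So the $w$ chosen triples cover all $3w$ points, and they must be disjoint.

Define two $\F_q$-subspaces of $\E[X]$. The space $\mathcal{V}_1$ consists of the polynomials
\[
cX^w+c\tau X^{w-1}+\sum_{i=0}^{w-2}c_iX^i\qquad(c\in\F_q,\ c_i\in\E).
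\]
The space $\mathcal{V}_2$ consists of all polynomials of degree at most $s-w$. Choose $\theta$ with $\K=\E(\theta)$, let $\Delta=2s+1$, and put
\[
V=\{Y_1(\theta)+\theta^\Delta Y_2(\theta):Y_1\in\mathcal{V}_1,\ Y_2\in\mathcal{V}_2\},\qquad\gamma=\theta^\Delta\,\Gamma_{[s]}(\theta).
\]
Then $V$ is an $\F_q$-subspace of $\K$. Since $[\K:\E]=e\geq3\Delta$, evaluation at $\theta$ is injective on polynomials over $\E$ of degree less than $3\Delta$. In particular $\gamma\neq0$. Let
\[
\mathcal{T}=\{y^m+z^m: y,z\in V,\ yz=\gamma\}\subseteq\K .
\]

\begin{lemma}\label{lem:T}
The size of $\mathcal{T}$ is the number $\kappa$ of exact covers.
\end{lemma}
\begin{proof}
For an exact cover $I$, put $y_I=\Gamma_I(\theta)$ and $z_I=\theta^\Delta\Gamma_{[s]\setminus I}(\theta)$. By \eqref{eq:cover} we have $\Gamma_I\in\mathcal{V}_1$. So $y_I,z_I\in V$, and $y_Iz_I=\gamma$. Thus $t_I=y_I^m+z_I^m$ lies in $\mathcal{T}$. We show that $I\mapsto t_I$ is a bijection onto $\mathcal{T}$.

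Let $y=Y_1(\theta)+\theta^\Delta Y_2(\theta)$ and $z=Y_1'(\theta)+\theta^\Delta Y_2'(\theta)$ be elements of $V$ with $yz=\gamma$. Each product of two of the polynomials $Y_1,Y_2,Y_1',Y_2'$ has degree at most $2s<\Delta$. Hence the relation $yz=\gamma$ holds as a polynomial identity,
\[
Y_1Y_1'+X^\Delta(Y_1Y_2'+Y_2Y_1')+X^{2\Delta}Y_2Y_2'=X^\Delta\,\Gamma_{[s]},
\]
and the three terms on the left occupy disjoint ranges of degrees. Therefore
\[
Y_1Y_1'=0,\qquad Y_1Y_2'+Y_2Y_1'=\Gamma_{[s]},\qquad Y_2Y_2'=0 .
\]
After exchanging $y$ and $z$ if necessary, $Y_1'=0$. Then $Y_1Y_2'=\Gamma_{[s]}$, so $Y_2'\neq0$ and $Y_2=0$. The degree bounds force $\deg Y_1=w$. So $Y_1=c\,\Gamma_I$ with $c\in\F_q^*$ and $|I|=w$. Comparing coefficients of $X^{w-1}$ gives $\sum_{i\in I}\sigma_i=\tau$, so $I$ is an exact cover. Thus $(y,z)=(cy_I,c^{-1}z_I)$. Since $c^m=1$, we get $y^m+z^m=t_I$. This proves surjectivity.

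Now suppose that $t_I=t_J$. The roots of $X^2-t_IX+\gamma^m$ are $y_I^m$ and $z_I^m$, and $y_J^m$ is one of them. So $y_J/y_I$ or $y_J/z_I$ lies in $\mu_m\cap\LL=\F_q^*$. In the first case the monic polynomials $\Gamma_J$ and $\Gamma_I$ are proportional, so $I=J$. In the second case $\Gamma_J$ is proportional to $X^\Delta\Gamma_{[s]\setminus I}$, which is impossible because $w<\Delta$.
\end{proof}

\subsection{A pencil that detects a subfield}\label{sec:B}

By Lemma \ref{lem:roots}(1) and Lemma \ref{lem:trace}(1), there is a non-zero $\beta\in\F$ with
\begin{equation}\label{eq:beta}
\Tr(\beta y)=0\ \text{ for all }y\in\LL,\qquad\Tr(\beta\zeta^i)=1\ \text{ for }0<i<h .
\end{equation}
Put $Z=x_3^q-x_3x_4^{q-1}=\prod_{c\in\F_q}(x_3-cx_4)$ and $W=\beta x_4^q$. These are coprime split forms. Define
\[
B_0=W^q-WZ^{q-1},\qquad B_\infty=Z^q .
\]
This is a pencil of degree $b=q^2$, and $B_\infty$ splits.

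\begin{lemma}\label{lem:B}
We have $\K\subseteq\Sp(B)\cap\F\subseteq\LL$.
\end{lemma}
\begin{proof}
Let $t\in\F$, and choose $y\in\overline{\F}$ with $y^q-y=t$. The roots of $X^q-X-t$ are the elements $y+u$ with $u\in\F_q$. Hence
\[
B_t=W^q-WZ^{q-1}-tZ^q=\prod_{u\in\F_q}\bigl(W-(y+u)Z\bigr).
\]
The only zero of $W$ is $(1:0)$. For $v\neq0$, the zeros of $W-vZ$ are the points $(\xi:1)$ with $\xi^q-\xi=\beta/v$. By Lemma \ref{lem:trace}(2), $B_t$ splits if and only if
\begin{equation}\label{eq:Bsplit}
y\in\F\quad\text{and}\quad\Tr\Bigl(\frac{\beta}{y+u}\Bigr)=0\ \text{ for all }u\in\F_q\text{ with }y+u\neq0 .
\end{equation}

Suppose that $t\in\K$. Since $[\LL:\K]=p$, the trace of $t$ from $\LL$ to $\F_q$ is zero. Lemma \ref{lem:trace}(2), applied to $\LL$, gives $y\in\LL$. Then \eqref{eq:Bsplit} follows from \eqref{eq:beta}, and $B_t$ splits.

For the second inclusion, suppose that \eqref{eq:Bsplit} holds. If $y\in\F_q$, then $t=0\in\LL$. Otherwise let $\M=\F_q(y)$ and $j=[\M:\F_q]$. By \eqref{eq:params} we have $j\leq rh<q$, so we can pick distinct $u_1,\ldots,u_j\in\F_q$.

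We claim that the elements $1/(y+u_i)$ are linearly independent over $\F_q$. If $\sum_ic_i/(y+u_i)=0$, then $y$ is a root of
\[
\sum_{i=1}^{j}c_i\prod_{l\neq i}(X+u_l).
\]
This polynomial over $\F_q$ has degree less than $j$, so it is zero. Substituting $X=-u_i$ gives $c_i=0$, proving the claim.

These $j$ elements therefore span $\M$. By \eqref{eq:Bsplit}, $\Tr(\beta v)=0$ for every $v\in\M$. By \eqref{eq:beta}, $\M$ contains no $\zeta^i$ with $0<i<h$. Lemma \ref{lem:roots}(3) gives $\M\subseteq\LL$, and so $t\in\LL$.
\end{proof}

\subsection{A pencil that detects factorizations}\label{sec:A}

The space $\LL$ has dimension $r\leq h$ over $\F_q$. So there are $\F_q$-linear maps $\lambda_0,\ldots,\lambda_{h-1}:\LL\to\F_q$, some of them possibly zero, whose common kernel is $V$. By Lemma \ref{lem:roots}(1) and Lemma \ref{lem:trace}(1), there is an $\alpha\in\F$ with
\[
\Tr(\alpha\zeta^iy)=\lambda_i(y)\qquad\text{for all }y\in\LL\text{ and }0\leq i<h .
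\]
It is non-zero because $V\neq\LL$. By Lemma \ref{lem:roots}(2),
\begin{equation}\label{eq:alpha}
V=\{y\in\LL:\Tr(\alpha\omega y)=0\text{ for all }\omega\in\mu_m\}.
\end{equation}
Put $P=\alpha^{-1}(x_1^q-x_1x_2^{q-1})$ and $U=x_2^q$. These are coprime split forms. Define
\[
A_0=P^{2m}+\gamma^mU^{2m},\qquad A_\infty=P^mU^m .
\]
Since $\gamma\neq0$, this is a pencil of degree $a=2mq$, and $A_\infty$ splits.

\begin{lemma}\label{lem:A}
We have $\Sp(A)\cap\LL=\mathcal{T}$.
\end{lemma}
\begin{proof}
Let $t\in\LL$. There are $y,z\in\overline{\F}^*$ with $yz=\gamma$ and $y^m+z^m=t$: take for $y$ an $m$-th root of a root of $X^2-tX+\gamma^m$. For any such pair,
\[
A_t=(P^m-y^mU^m)(P^m-z^mU^m)=\prod_{\omega\in\mu_m}(P-\omega yU)(P-\omega zU).
\]
The zeros of $P-vU$ are the points $(\xi:1)$ with $\xi^q-\xi=\alpha v$. By Lemma \ref{lem:trace}(2), $A_t$ splits if and only if
\begin{equation}\label{eq:Asplit}
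y,z\in\F\quad\text{and}\quad\Tr(\alpha\omega y)=\Tr(\alpha\omega z)=0\ \text{ for all }\omega\in\mu_m .
\end{equation}

If $t\in\mathcal{T}$, we can take $y,z\in V$. Then \eqref{eq:Asplit} holds by \eqref{eq:alpha}.

Conversely, suppose that \eqref{eq:Asplit} holds. The element $y^m\in\F$ is a root of the quadratic $X^2-tX+\gamma^m$ over $\LL$. Since $[\F:\LL]=h$ is odd, $y^m\in\LL$. By Lemma \ref{lem:roots}(4), $\omega_0y\in\LL$ for some $\omega_0\in\mu_m$. Replacing $(y,z)$ by $(\omega_0y,\omega_0^{-1}z)$ preserves $yz$, $y^m+z^m$ and \eqref{eq:Asplit}. So we may assume that $y\in\LL$, and then $z=\gamma/y\in\LL$ as well. Now \eqref{eq:alpha} gives $y,z\in V$, and so $t\in\mathcal{T}$.
\end{proof}

\subsection{Correctness and running time}\label{sec:together}

Both $A_\infty$ and $B_\infty$ split. Since $\mathcal{T}\subseteq\K$, Lemmas \ref{lem:B} and \ref{lem:A} give
\[
\Sp(A)\cap\Sp(B)=\{\infty\}\cup\mathcal{T},
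\]
and $|\mathcal{T}|=\kappa$ by Lemma \ref{lem:T}. The degrees satisfy $a=2mq>q^2=b$. With $d=a+b$, we have $d\geq s$ and $\log_2|\F|=rh\log_2q<q^2<d$. Finally,
\begin{equation}\label{eq:three}
f_{A,B}=P^{2m}Z^q+\gamma^mU^{2m}Z^q-P^mU^mB_0 .
\end{equation}
The forms $P$, $U$ and $Z$ split, and $B_0$ splits by Lemma \ref{lem:B} because $0\in\K$. So \eqref{eq:three} is a $\SPS(3,4,d,\F)$ circuit.

It remains to bound the running time. For fixed $p$ we have $e=O(s)$, $q=O(s^6)$, $m=O(s^{10})$ and $d=O(s^{16})$. The algorithm takes the following steps.
\begin{enumerate}
\item Construct $\F$ using Lemma \ref{lem:fields}. Find $\F_p$-bases of $\F_q$, $\E$, $\K$ and $\LL$, which are fixed spaces of powers of the Frobenius map.
\item Since $[\K:\E]$ is a prime power, there is a unique maximal proper subfield of $\K$ containing $\E$. Take for $\theta$ any basis element of $\K$ outside it.
\item Find $\zeta$ by factoring $X^m-1$ and computing the orders of its roots.
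\item Compute the $\nu_j$, the element $\gamma$, a basis of $V$, the maps $\lambda_i$, and the elements $\alpha$ and $\beta$ by field arithmetic and linear algebra.
\item Expand the forms defining the two pencils. Factor $B_0$ using Lemma \ref{lem:fields}, and output the circuit \eqref{eq:three}.
\end{enumerate}
Each step takes deterministic time $s^{O(1)}$. This proves Proposition \ref{prop:encode}. \qed

\paragraph{Remark:} We can now justify the two limitations stated in the introduction. First, trying every $t\in\F$ and factoring $A_t$ and $B_t$ finds a two-gate circuit, if one exists, in time $|\F|\cdot(d\log|\F|)^{O(1)}$. Second, in the degree $p$ extension of $\F$, every element of $\F$ has trace zero to $\F_q$. Take $(y,z)=(1,\gamma)$, so that $t=1+\gamma^m\in\K$. Then $B_t$ splits over $\F$ and $A_t$ splits over the extension. So $f_{A,B}=A_tB_\infty-A_\infty B_t$ is a two-gate circuit over that extension, whether or not an exact cover exists.

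\end{document}
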